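# A short proof of the complexity of proximal regularized optimal transport

Claude

*Autonomous unpublished manuscript*

Research report, January 2027

# 1 Reading guide

Ortiz de Haro [9] studies an algorithm that solves a sequence of regularized transport problems with Sinkhorn iterations, rounds each solution, and returns the average. His main result [9, Lemma 4.14] says that the algorithm finds an $\epsilon$-approximate transport plan in $\tilde O(n^2/\epsilon^3)$ operations. The proof there depends on two unproved assumptions.

We prove this result without either assumption. The proof consists of three short lemmas and uses no duality. From outside, it needs only elementary properties of entropy and the Kullback-Leibler divergence.

The rest of the report is organized as follows.

- Section 2 states the problem and fixes the notation.
- Section 3 describes the Sinkhorn and rounding routines and reviews earlier analyses.
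- Section 4 gives the algorithm and the complete proof of the main result, Theorem 4.4.
- Section 5 is a supplement, not needed for the main result. It improves the bound to $\tilde O(n^2/\epsilon^2)$ and also covers the variant in which each round starts from the rounded matrix.
- Section 6 concludes.

# 2 Introduction

Optimal transport asks for the cheapest way to move one distribution onto another. Given probability vectors $r,c\in\mathbb R^n$, with $n\ge2$, and a cost matrix $C$, let

$$\mathcal U(r,c)=\{P\ge 0:\ P\mathbf 1=r,\ P^T\mathbf 1=c\},\qquad P^*\in\underset{P\in\mathcal U(r,c)}{\arg\min}\ \langle C,P\rangle. \tag{2.1}$$

A matrix $P\in\mathcal U(r,c)$ is an *$\epsilon$-approximate solution* if $\langle C,P-P^*\rangle\le\epsilon$. As in [9], complexity is the number of operations on real numbers, and $\tilde O$ omits logarithmic factors.

We make two normalizations, neither of which loses generality.

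- We shift and scale the cost so that $0\le C_{ij}\le1$. For a general nonconstant cost, replace $\epsilon$ by $\epsilon/(\max C-\min C)$ in the bounds.
- We delete rows and columns of zero mass, so that $r$ and $c$ are positive. The matrices may then be rectangular. We only use that they have at most $n$ rows and $n$ columns.

Exponentials and logarithms act entrywise, $\odot$ is the entrywise product, and $x_+=\max(x,0)$. For vectors or matrices $p\ge0$ and $q>0$, write

$$R(p)=\sum_i p_i\log p_i,\qquad D(p,q)=\sum_i p_i\log\frac{p_i}{q_i}. \tag{2.2}$$

We use the following standard facts, in which the *mass* is the sum of the entries and $p$ has mass one.

- $-2\log n\le R(P)\le0$ for $P\in\mathcal U(r,c)$.
- $D(p,q)$ is convex in $p$, and it is nonnegative if $q$ has mass at most one.
- $D(p,q)\ge\frac12\|p-q\|_1^2$ if $q$ has mass one (Pinsker's inequality).

# 3 Regularized optimal transport

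For $\gamma>0$, the regularized problem is to minimize

$$F_\gamma(P)=\langle C,P\rangle+\gamma R(P) \tag{3.1}$$

over $\mathcal U(r,c)$. We call $P\in\mathcal U(r,c)$ a *$\delta$-minimizer* of $F_\gamma$ if $F_\gamma(P)\le F_\gamma(X)+\delta$ for all $X\in\mathcal U(r,c)$.

## 3.1 Sinkhorn iterations and rounding

A *scaling* of a positive matrix $B$ is a matrix $\mathrm{Diag}(a)\,B\,\mathrm{Diag}(b)$ with $a,b>0$. The marginal violation of $B$ is

$$E(B)=\|B\mathbf 1-r\|_1+\|B^T\mathbf 1-c\|_1 .$$

The routine $\mathrm{Sinkhorn}(B_0,\rho)$ rescales the rows of $B_0$ to have sums $r$, which gives $B_1$. It rescales the columns of $B_1$ to have sums $c$, which gives $B_2$, and it continues alternately. It returns the first $B_k$ with $k\ge1$ and $E(B_k)\le\rho$. Each rescaling is one *iteration* and costs $O(n^2)$ operations. Every $B_k$ with $k\ge1$ is a scaling of $B_0$ with mass one and at least one exact marginal.

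The routine $\mathrm{Round}$ is that of Altschuler, Weed and Rigollet [1], which is Algorithm 2 of [9]. On an output $Q$ of Sinkhorn it takes a simple form. Suppose the column sums of $Q$ are exact; otherwise exchange rows and columns. Write row $i$ of $Q$ as $q_i\pi_i$, where $q=Q\mathbf 1$ and $\pi_i$ is a probability vector. Put

$$\theta=\sum_i(r_i-q_i)_+=\sum_i(q_i-r_i)_+=\tfrac12E(Q).$$

If $\theta=0$, then $\mathrm{Round}(Q)=Q$. Otherwise $P=\mathrm{Round}(Q)$ has rows

$$P_{i\cdot}=\min(q_i,r_i)\,\pi_i+(r_i-q_i)_+\,w,\qquad\text{where}\quad w=\frac1\theta\sum_l(q_l-r_l)_+\,\pi_l. \tag{3.2}$$

In words, the excess of the heavy rows is pooled and shared among the light rows. Row $i$ of $P$ has sum $r_i$, and the rows add up to $\sum_iq_i\pi_i=c$. Hence $P\in\mathcal U(r,c)$. Rounding costs $O(n^2)$ operations.

## 3.2 Earlier analyses

**Fixed regularization.** In [1], Pinsker's inequality shows that a potential drops by at least $\rho^2/2$ whenever the stopping test fails. Chakrabarty and Khanna [3] use the divergence from a feasible matrix as such a potential. For $\gamma$ and $\rho$ of order $\epsilon$, this gives $\tilde O(\epsilon^{-3})$ iterations for a single problem. Applied separately to $\tilde O(1/\epsilon)$ problems, it gives only $\tilde O(\epsilon^{-4})$.

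Dvurechensky, Gasnikov and Kroshnin [5] reduce the count for a single problem to $\tilde O(\epsilon^{-2})$. Later versions of their argument appear in [8] and [10, Proposition 9.13].

**Decreasing regularization.** Proximal methods with inner Sinkhorn iterations appear in [13] and [11], and the latter estimates a total cost of $\tilde O(n^4/\epsilon^2)$.

The proof in [9] combines four ingredients:

- an inexact analysis of follow the regularized leader;
- a conversion from marginal violation to objective error [11, Theorem 8];
- the rate of [5];
- a new bound on the optimal scaling factors of each subproblem.

The last ingredient needs two assumptions. The first is that rounding essentially preserves the proximal structure [9, Assumption 4.8]. The second is that small entries of the plan stay small [9, Assumption 4.12].

Ballu and Berthet [2], Chizat [4], and Lipinski and Buze [7] analyze different algorithms, which change the regularization after every one or two rescalings. Their proofs use online mirror descent and telescope a divergence across these changes.

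**Comparison with our proof.** The shortest unconditional route we know from earlier work takes subproblem accuracy of order $\epsilon$ and applies [5] and [11, Theorem 8] to each subproblem. Written out, it needs the Pinsker step of [1], the dual problem and its minimizer, bounds on the dual variables, a recursion with two regimes, and an estimate of how rounding changes the entropy.

We keep only the Pinsker step, and apply it with one potential for the whole run, in the spirit of [2, 4]. We treat rounding by one application of convexity to (3.2). Measuring the rounding error by a divergence is an idea used by Yang and Toh [14]. The comparability of the rows of a positive kernel, which we also use, is classical in matrix scaling (see [6]).

# 4 Proximal optimal transport with a single potential

## 4.1 Motivation and algorithm

Algorithm 4 of [9] computes a $\delta$-minimizer $P_t$ of $F_{\eta/t}$ for each $t=1,\dots,T$, and returns their average. Each subproblem is solved in proximal form: the previous matrix is multiplied by $e^{-C/\eta}$, rescaled by Sinkhorn, and rounded. Algorithm 1 writes out these steps.

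> **Algorithm 1** Proximal optimal transport, with rounding in every round
>
> **Input:** $C,r,c$, parameters $\eta,\rho>0$, number of rounds $T$
>
> $Q_0=rc^T$
>
> **for** $t=1,\dots,T$ **do**
>
> $\qquad Q_t=\mathrm{Sinkhorn}(Q_{t-1}\odot e^{-C/\eta},\ \rho)$
>
> $\qquad P_t=\mathrm{Round}(Q_t)$
>
> **end for**
>
> **Output:** $\overline P=\frac1T\sum_{t=1}^TP_t$

As in the iteration count of [9] (see Section 4.8 there), the matrix passed to the next round is the Sinkhorn output $Q_t$. Section 5 shows that $P_t$ can be passed on instead.

## 4.2 Analysis overview

We bound three quantities: the error of $\overline P$ in terms of $\delta$, the accuracy $\delta$ in terms of $\rho$, and the total number of Sinkhorn iterations. The last two bounds come from the same identity. For $X\in\mathcal U(r,c)$, positive $B,a,b$ and real $s$, expanding the logarithm gives

$$D\big(X,\ \mathrm{Diag}(a)\,(B\odot e^{-sC})\,\mathrm{Diag}(b)\big)=D(X,B)+s\langle C,X\rangle-\langle r,\log a\rangle-\langle c,\log b\rangle. \tag{4.1}$$

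## 4.3 Bound on the error of the average

**Lemma 4.1.** *If $P_t$ is a $\delta$-minimizer of $F_{\eta/t}$ for $t=1,\dots,T$, then*

$$\langle C,\overline P-P^*\rangle\le\delta+2\eta\log n\cdot\frac{1+\log T}{T}. \tag{4.2}$$

*Proof:* The inequality $F_{\eta/t}(P_t)\le F_{\eta/t}(P^*)+\delta$ and the range of $R$ give $\langle C,P_t-P^*\rangle\le\delta+(2\eta\log n)/t$. Now average over $t$. □

This is essentially the estimate of [9, Lemma 4.1], obtained without a regret inequality.

## 4.4 From marginal violation to subproblem accuracy

**Lemma 4.2.** *In Algorithm 1, $P_t$ is a $\rho$-minimizer of $F_{\eta/t}$.*

*Proof:* Put $\gamma=\eta/t$, $Q=Q_t$ and $P=P_t$. By symmetry, assume that the column sums of $Q$ are exact, and use the notation of (3.2). Let $G$ be the matrix with rows $r_i\pi_i$, which has mass one.

By induction on $t$, the matrix $Q$ is a scaling of $e^{-C/\gamma}$, and hence so is $G$. By (4.1) with $B=\mathbf 1\mathbf 1^T$, the functions $F_\gamma$ and $\gamma D(\cdot,G)$ differ by a constant on $\mathcal U(r,c)$. Since $D(\cdot,G)\ge0$ there, it suffices to prove that $\gamma D(P,G)\le\rho$. If $\theta=0$ then $P=G$, so assume $\theta>0$.

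For some positive vector $b$ we have

$$\pi_{ij}=\frac{b_je^{-C_{ij}/\gamma}}{\sum_{j'}b_{j'}e^{-C_{ij'}/\gamma}}.$$

Changing $i$ changes the numerator and the denominator by a factor of at most $e^{1/\gamma}$ each. So $\pi_l\le e^{2/\gamma}\pi_i$ entrywise, for all $i$ and $l$. Since $w$ is a weighted average of the $\pi_l$, we get $w\le e^{2/\gamma}\pi_i$, and therefore $D(w,\pi_i)\le2/\gamma$.

By (3.2), $P_{i\cdot}/r_i$ is a convex combination of $\pi_i$ and $w$. Convexity now gives

$$D(P,G)=\sum_ir_i\,D(P_{i\cdot}/r_i,\ \pi_i)\le\sum_i(r_i-q_i)_+\,D(w,\pi_i)\le\frac{2\theta}{\gamma}\le\frac\rho\gamma. \qquad\square$$

## 4.5 Bounding the total number of Sinkhorn iterations

Let $k_t$ be the number of iterations in round $t$.

**Lemma 4.3.** *Algorithm 1 terminates, and*

$$\sum_{t=1}^Tk_t\le T+\frac{2T}{\eta\rho^2}. \tag{4.3}$$

*Proof:* Fix $X\in\mathcal U(r,c)$ and follow $D(X,B)$, where $B$ is the current matrix. This potential is nonnegative, because $B$ always has mass at most one.

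By (4.1), multiplying $B$ by $e^{-C/\eta}$ raises the potential by $\langle C,X\rangle/\eta\le1/\eta$. Again by (4.1), rescaling the rows lowers it by $D(r,B\mathbf 1)\ge0$, and rescaling the columns lowers it by $D(c,B^T\mathbf 1)\ge0$.

After the first iteration of a round, $B$ has mass one and its whole violation lies in the marginal that is rescaled next. So Pinsker's inequality gives

$$D(X,B_{k+1})\le D(X,B_k)-\tfrac12E(B_k)^2\qquad(k\ge1). \tag{4.4}$$

These iterations are performed only when $E(B_k)>\rho$. Hence each round terminates, and

$$D(X,Q_t)\le D(X,Q_{t-1})+\frac1\eta-(k_t-1)\frac{\rho^2}2.$$

Take $X=rc^T$, so that $D(X,Q_0)=0$, and sum over $t$. □

## 4.6 Summary: the computational complexity

**Theorem 4.4** (Lemma 4.14 of [9], without assumptions). *Let $0<\epsilon\le1$, and run Algorithm 1 with*

$$\eta=\frac1{2\log n},\qquad\rho=\frac\epsilon2,\qquad T=\Big\lceil\frac4\epsilon\log\frac4\epsilon\Big\rceil.$$

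*Then each $P_t$ is an $(\epsilon/2)$-minimizer of $F_{\eta/t}$, the output $\overline P$ is an $\epsilon$-approximate solution, and the number of operations is*

$$O\Big(\frac{n^2\log n\,\log(4/\epsilon)}{\epsilon^3}\Big)=\tilde O\Big(\frac{n^2}{\epsilon^3}\Big). \tag{4.5}$$

*Proof:*

1. Lemma 4.2 gives the first claim. Also $\overline P\in\mathcal U(r,c)$, because this set is convex.
2. From $\log(\epsilon T/4)\le\epsilon T/4-1$ we get $1+\log T\le\epsilon T/4+\log(4/\epsilon)\le\epsilon T/2$. Lemma 4.1 then gives $\langle C,\overline P-P^*\rangle\le\epsilon$.
3. By Lemma 4.3 there are at most $T(1+16\epsilon^{-2}\log n)$ Sinkhorn iterations. Each costs $O(n^2)$ operations, as does the remaining work in each round. □

**Parameters.** The value of $\eta$ is the one used in [9] for a normalized cost. The proof in [9] tunes the subproblem accuracy to $\delta=O(\epsilon^2)$, because the regret bound it uses contains a term of order $\delta T^2$. We tune it to $\delta=\epsilon/2$, the order sought in [9, Section 4.3.3]. We do not claim (4.5) for the smaller tolerance, which is not needed.

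**Initial scalings.** In [9, 11] each Sinkhorn call is initialized with the scaling vectors $r$ and $c$. By (4.1), this raises the potential in Lemma 4.3 by a further $-R(r)-R(c)\le2\log n$ per round. Nothing else changes, so Theorem 4.4 also holds for that initialization.

# 5 An alternative analysis: a better rate and rounded starts

We now let round $t$ compute

$$Q_t=\mathrm{Sinkhorn}(A_{t-1}\odot e^{-C/\eta},\rho),\qquad P_t=\mathrm{Round}(Q_t), \tag{5.1}$$

where $A_0=P_0=Q_0=rc^T$ and each $A_t$ is either $Q_t$ or $P_t$. Both matrices are positive. The first choice is Algorithm 1. The second is the Proximal Sinkhorn method of [11], up to its tolerance and initial scalings.

With the second choice the iterates need not be scalings of $e^{-tC/\eta}$, which is the difficulty behind Assumption 4.8 of [9]. We therefore bound the transport cost directly, using the potential

$$\Psi(B)=D(P^*,B).$$

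## 5.1 Reduced costs

By linear programming duality, there are vectors $f,g$ with $f_i+g_j\le C_{ij}$ and $\langle f,r\rangle+\langle g,c\rangle=\langle C,P^*\rangle$. The following steps preserve dual feasibility and do not decrease the dual value, so they preserve optimality.

1. Replace $g_j$ by $\min_i(C_{ij}-f_i)$. Any two entries of $g$ now differ by at most one.
2. Shift $f$ and $g$ by opposite constants so that $0\le g_j\le1$.
3. Replace $f_i$ by $\min_j(C_{ij}-g_j)$, which is at least $-1$.

The reduced cost $S_{ij}=C_{ij}-f_i-g_j$ then satisfies

$$0\le S_{ij}\le2,\qquad\langle S,X\rangle=\langle C,X-P^*\rangle\quad\text{for all }X\in\mathcal U(r,c). \tag{5.2}$$

## 5.2 Progress in one round

The next proof compares two Sinkhorn runs, a device due to Wang [12, Lemma 3.3], and then uses the recursion of [5]. What we add is the choice of the second run, which is built from the reduced cost. With this choice, the bounds for successive rounds telescope.

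**Lemma 5.1.** *Let $0<\eta\le2$ and let $A$ be a positive matrix of mass one. If $\mathrm{Sinkhorn}(A\odot e^{-C/\eta},\rho)$ returns $Q$ after $k$ iterations, then*

$$\frac14\langle S,A\rangle+(k-1)\frac{\rho^2}2\le\Psi(A)-\Psi(Q)+\frac{2\rho}\eta. \tag{5.3}$$

*Proof:* Let $B_s$ be the iterates of this run, and put $h=1/\eta$. Let $B'_s$ be the Sinkhorn iterates, continued without stopping, that start from

$$B_0'=\frac1m\,A\odot e^{-hS},\qquad m=\langle A,e^{-hS}\rangle.$$

*Step 1: the second run has small potential.* We have $h\ge\frac12$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $m\le\langle A,e^{-S/2}\rangle\le1-\frac14\langle S,A\rangle$.

The matrix $B_0'$ has mass one, so the iterations do not increase $\Psi$, as in Lemma 4.3. Using $\langle S,P^*\rangle=0$, we obtain for all $s\ge0$

$$\Psi(B'_s)\le\Psi(B_0')=\Psi(A)+\log m\le\Psi(A)-\tfrac14\langle S,A\rangle=:\ell. \tag{5.4}$$

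*Step 2: the two runs stay close.* They are scalings of each other, so we can write $(B'_s)_{ij}=e^{x_i+y_j}(B_s)_{ij}$. For $s=0$ we can take $y=hg$, so $\|y\|_\infty\le h$.

When the rows of both matrices are rescaled, we can keep $y$. Equality of the new row sums then forces

$$e^{-x_i}=\sum_j\frac{(B_{s+1})_{ij}}{r_i}\,e^{y_j}.$$

The right side is a weighted average of the $e^{y_j}$, so $\|x\|_\infty\le\|y\|_\infty$. Column rescalings are symmetric. Thus $\|x\|_\infty,\|y\|_\infty\le h$ for all $s\ge1$. For these $s$,

$$\Psi(B_s)-\Psi(B_s')=\sum_{i,j}(P^*-B_s)_{ij}(x_i+y_j)-D(B_s,B'_s)\le h\,E(B_s). \tag{5.5}$$

*Step 3: counting iterations.* Put $z_s=\Psi(B_s)-\ell$. By (5.4), (5.5) and (4.4),

$$z_s\le h\,E(B_s),\qquad z_{s+1}\le z_s-\tfrac12E(B_s)^2\qquad(s\ge1).$$

Define $\phi(z)=z$ for $z\le h\rho$, and $\phi(z)=2h\rho-h^2\rho^2/z$ for $z>h\rho$. This function is differentiable, increasing, concave, and less than $2h\rho$.

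For $1\le s<k$ we have $\phi'(z_s)E(B_s)^2\ge\rho^2$. If $z_s\le h\rho$, this follows from $E(B_s)>\rho$. Otherwise it follows from $E(B_s)\ge z_s/h$. By concavity, $\phi(z_{s+1})\le\phi(z_s)-\rho^2/2$.

Finally $z_k\le hE(B_k)\le h\rho$, and so

$$z_k=\phi(z_k)\le2h\rho-(k-1)\rho^2/2.$$

This is (5.3). □

## 5.3 Computational complexity

**Theorem 5.2.** *Let $0<\epsilon\le1$, $0<\eta\le2$ and $\kappa=1+2/\eta$. Run (5.1), with either choice of $A_t$ in each round, using*

$$\rho=\frac{\epsilon}{8\kappa},\qquad T=\Big\lceil\frac{2+8\log n}\epsilon\Big\rceil.$$

*Then $\overline P$ is an $\epsilon$-approximate solution, and $\sum_tk_t\le T(1+32\kappa^2/\epsilon)$. In particular, the number of operations is $O(n^2\epsilon^{-2}\log n)$ for $\eta=1$, and $O(n^2\epsilon^{-2}\log^3n)$ for $\eta=1/(2\log n)$.*

*Proof:* Every round terminates by (4.4).

We first bound the effect of rounding. By symmetry, assume that $Q_t$ has exact column sums. By (3.2), each entry in row $i$ of $P_t$ is at least $\min(1,r_i/q_i)$ times the same entry of $Q_t$. Hence

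$$\Psi(P_t)-\Psi(Q_t)\le\sum_ir_i\Big(\log\frac{q_i}{r_i}\Big)_+\le\sum_i(q_i-r_i)_+\le\frac\rho2.$$

Rounding removes and then adds mass $\theta\le\rho/2$, so (5.2) also gives $\langle S,P_t\rangle\le\langle S,Q_t\rangle+\rho$.

For any choices of $A_{t-1}$ and $A_t$, Lemma 5.1 therefore yields

$$\frac14\langle C,P_{t-1}-P^*\rangle+(k_t-1)\frac{\rho^2}2\le\Psi(A_{t-1})-\Psi(A_t)+\kappa\rho.$$

Sum over $t=1,\dots,T$. We have $\Psi(A_T)\ge0$ and $\langle C,P_T-P_0\rangle\le1$. Since $P^*_{ij}\le r_i$, we also have $\Psi(A_0)\le-R(c)\le\log n$. It follows that

$$\frac T4\langle C,\overline P-P^*\rangle+\frac{\rho^2}2\sum_{t=1}^T(k_t-1)\le\frac14+\log n+T\kappa\rho\le\frac{T\epsilon}4.$$

Both terms on the left are nonnegative, so each is at most $T\epsilon/4$. These are the two claims. □

If each Sinkhorn call is initialized with the scaling vectors $r$ and $c$, Step 2 of Lemma 5.1 starts from $y=g/\eta-\log c$. Steps 2 and 3 then hold with $h$ replaced by $1/\eta+\|\log c\|_\infty$. The accuracy and iteration bounds of the theorem follow with $\kappa$ increased by $2\|\log c\|_\infty$.

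# 6 Conclusion

The $\tilde O(n^2/\epsilon^3)$ bound of [9] holds without assumptions, and it follows from two observations. First, rounding only mixes comparable rows, so the subproblem error is at most the marginal violation. Second, each round adds at most $1/\eta$ to a nonnegative potential, and each failed stopping test removes at least $\rho^2/2$. The argument never needs the exact solution of a subproblem, its dual variables, or a lower bound on the marginals.

With the reduced cost as one further ingredient, the bound improves to $O(n^2\epsilon^{-2}\log n)$, whether or not the rounded matrix starts the next round. This matches the bound of [5, 8] for Sinkhorn with one fixed regularization. Our results do not explain why decreasing the regularization is often faster in practice.
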